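# DIMENSION THRESHOLDS FOR NEARLY RADIAL SINGULAR MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number of evaluations needed to locate, within $\varepsilon$, the minimizer $x_*$ of a function of $n$ variables satisfying $m\|x-x_*\|^\alpha\le\|\nabla f(x)\|\le(1+\eta)m\|x-x_*\|^\alpha$ in a fixed ball about $x_*$. Here $\alpha>1$, $\eta$ is small, and convexity is not assumed. The gradient is Lipschitz, and the permitted Lipschitz constant is at least a fixed multiple of $m$. We first give methods whose cost is a multiple of $\ln(1/\varepsilon)$. We then bound this multiple from below, even for methods that use all derivatives. For $n$ large in terms of $\eta$, and $\varepsilon\to0$, its logarithm is $\Theta(n\eta^2)$ for deterministic methods and $n\exp(-\Theta(\eta^{-1/2}))$ for randomized ones. The deterministic cost is polynomial in $n$ and $\ln(1/\varepsilon)$ if and only if $\eta=O(\sqrt{\ln n/n})$. The randomized cost is bounded independently of $n$ for $\eta\le c/\ln^2n$, and is not polynomial for $\eta\ge C/\ln^2n$.

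**Key words.** Singular minimization, lower bounds, oracle complexity, curse of dimensionality, randomized methods.

**AMS(MOS) subject classifications.** 65K05, 65Y20, 90C26, 90C60

## 1. Introduction.

Let $f:R^n\to R$, $n\ge2$, take its least value $f_*$ at a single point $x_*$, with $\|x_*\|\le1$. Given $0<\varepsilon\le1/3$, the problem is to find a point $x$ such that

$$\|x-x_*\|\le\varepsilon. \tag{1}$$

We suppose that

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in R^n, \tag{2}$$

and that for $\|x-x_*\|\le6$

$$\|\nabla f(x)\|\ge m\|x-x_*\|^\alpha, \tag{A1}$$

$$\|\nabla f(x)\|\le M\|x-x_*\|^\alpha. \tag{A2}$$

The constants $\alpha>1$, $M>m>0$ and $L\ge\alpha7^{\alpha-1}M$ are known. The region has to be restricted because (2) and (A1) are incompatible at infinity.

Zhuzhunashvili and Tvalodze [15] studied continuous steepest descent under (A1), (A2) and a growth condition, imposed on the initial level set. Their two-sided estimates show that it reaches (1) in time of order $\varepsilon^{1-\alpha}$, whatever the dimension. We ask how much better other methods can do. The answer depends on the relation between $n$ and

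$$\eta=M/m-1 .$$

A method chooses query points one after another. At each of them it receives the germ of $f$, which includes the value and all existing derivatives. Let $N^{\rm det}$ be the least number of queries with which a deterministic method achieves (1) for every admissible $f$. Let $N^{\rm ran}$ be the same number for randomized methods that succeed with probability at least $1/2$ for every admissible $f$.

Throughout, $0<\eta\le\eta_0$. The small constant $\eta_0$, the positive constants $c,C$, which may change from line to line, and the constants in $O(\cdot)$ depend at most on $\alpha$. We prove that, if $n$ is large in terms of $\eta$ and $\varepsilon$ is sufficiently small, then

$$e^{cn\eta^2}\le\frac{N^{\rm det}}{\ln(1/\varepsilon)}\le e^{Cn\eta^2},\qquad
\exp\!\big(cne^{-C/\sqrt\eta}\big)\le\frac{N^{\rm ran}}{\ln(1/\varepsilon)}\le\exp\!\big(Cne^{-c/\sqrt\eta}\big). \tag{3}$$

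The upper bounds are obtained in Section 2 and the lower bounds in Sections 3 and 4. Lower bounds for other nonconvex classes are given in, e.g., [2,3,7–10,14]. We compare them with ours in Section 5.

## 2. Two Linearly Convergent Methods.

We take $\eta_0\le1/900$ and put $K=1+\eta$,

$$r(x)=\|x-x_*\|,\qquad \hat r(x)=\Big(\frac{\|\nabla f(x)\|}{M}\Big)^{1/\alpha},\qquad F(x)=\Big(\frac{(\alpha+1)(f(x)-f_*)}{m}\Big)^{1/(\alpha+1)}.$$

One gradient evaluation gives $\hat r$, and $r/K\le\hat r\le r$ wherever $r\le6$.

**Lemma 1.** *For $0<r\le3$ we have $r\le F\le Kr$ and $1/K\le\|\nabla F\|\le K$.*

**Proof.** Integrating (A2) along a ray gives $F\le K^{1/(\alpha+1)}r$. Now follow the steepest descent curve from $x$ with unit speed. At time $t<r(x)$ its distance from $x_*$ lies between $r(x)-t$ and $6$. Hence $f(x)-f_*\ge\int_0^{r(x)}m(r(x)-t)^\alpha dt$, that is, $F\ge r$. Finally, $\|\nabla F\|=\|\nabla f\|/(mF^\alpha)$. □

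**Remark 1.** By this standard argument, the growth condition of [15] holds automatically for $r\le3$. In the limiting case $\eta=0$ we get $F=r$, so a single gradient determines $x_*$.

**Lemma 2.** *If $r(y)\le3/2$ and $\|w\|<\sqrt\eta\,r(y)$, then*

$$|F(y+w)+F(y-w)-2F(y)|\le6\sqrt\eta\,\|w\|.$$

**Proof.** Put $\lambda=\|w\|/\sqrt\eta$. The descent curve of length $\lambda$ from $y$ ends at a point $y'$ with $\|y'-y\|\le\lambda$ and $F(y')\le F(y)-\lambda/K$. By the parallelogram identity, the distances from $y'$ to $y\pm w$ add up to at most $2\sqrt{\lambda^2+\|w\|^2}=2\lambda\sqrt K$. As $F$ is $K$-Lipschitz for $r\le3$,

$$F(y+w)+F(y-w)-2F(y)\le2\lambda(K^{3/2}-K^{-1})\le6\eta\lambda .$$

The ascent curve gives the opposite inequality. □

Thus a difference quotient of $F$ changes by only $O(\sqrt\eta)$ when its step is halved. The randomized method below rests on this fact.

**Theorem 1.** *The estimates*

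$$N^{\rm det}\le Cn\,e^{Cn\eta^2}\ln\frac1\varepsilon,\qquad N^{\rm ran}\le C\exp\!\big(Cne^{-c/\sqrt\eta}\big)\ln\frac1\varepsilon \tag{4}$$

*hold, and are attained by methods that evaluate only $\nabla f$.*

**Proof.** Both methods start from $0$. Let $x\ne x_*$ be the current point, $r=r(x)$ and $\hat r=\hat r(x)$.

*The deterministic method.* Put $b=\lfloor(24\eta)^{-2}\rfloor$. Divide the coordinates into at most $\min(b,n)$ groups, each of size at most $\lceil n/b\rceil$. On the unit sphere of each of the corresponding subspaces take a maximal $1$-separated set. The union $\mathcal U$ of these sets has at most $n3^{\lceil n/b\rceil}$ points, and

$$\max_{u\in\mathcal U}(u,z)\ge\frac{\|z\|}{2\sqrt b}\ge12\eta\|z\|,\qquad z\in R^n .$$

For $u\in\mathcal U$ compute $d_u=[\hat r(x+\hat ru)^2-\hat r(x-\hat ru)^2]/(4\hat r)$. With the true distances in the numerator, this would equal $(x-x_*,u)$. Each squared distance is underestimated by at most $8\eta r^2$, so $|d_u-(x-x_*,u)|\le3\eta r$.

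Choose $x'$ to minimize $\max_u|d_u-(x-x',u)|$. Then $|(x'-x_*,u)|\le6\eta r$ for all $u\in\mathcal U$, and hence $r(x')\le r/2$. Repeating this step gives the first estimate.

*The randomized method.* Put $J=\lfloor1/(30\sqrt\eta)\rfloor$ and $\tau=2^{-J}\sqrt\eta$, so that $\tau^2\le e^{-c/\sqrt\eta}$. One trial draws a standard Gaussian vector $\xi$ and forms

$$y=x+\sigma\xi,\qquad \sigma=\frac{\hat r}{\tau^{-1}+4\sqrt n},\qquad x'=x-\frac{\hat r}{2}\,\frac{\nabla f(y)}{\|\nabla f(y)\|},$$

with $x'=x$ if $\nabla f(y)=0$. We replace $x$ by $x'$ if $\hat r(x')\le0.9\,\hat r$. By induction, $r\le K$ at every current point.

Write $e=(x-x_*)/r$ and $y=x+w+te$, where $w\perp e$. Then $w$ and $t$ are independent. By Markov's inequality, $\|w\|\le r/2$ with probability at least $3/4$. Fix such a $w$ and put $D(t)=[F(x+w+te)-F(x+w)]/t$. Lemma 1 and the convexity of $r(\cdot)$ give

$$D(\sqrt\eta\,r)\ge\frac2{\sqrt5}-\frac{\sqrt5}2\sqrt\eta>0.85 .$$

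By Lemma 2, each halving of $t$ changes $D$ by at most $3\sqrt\eta$. Hence $D(\tau r)\ge3/4$.

Since $\|\nabla F\|\le K$, we have $(\nabla F(y),e)\ge0.6$ for at least a third of the values $t\in[0,\tau r]$. For these values the cosine of the angle between $\nabla f(y)$ and $e$ exceeds $1/2$. Therefore

$$r(x')^2\le r^2-r\hat r/2+\hat r^2/4\le0.76\,r^2,$$

and the trial is accepted.

Finally, $1\le\tau r/\sigma\le K(1+4\tau\sqrt n)$, so a trial is accepted with probability at least $c\exp(-Cn\tau^2)$. Since $C\ln(1/\varepsilon)$ accepted trials suffice, Markov's inequality gives the second estimate. □

## 3. Almost Linear Forms That Are Small at the Queries.

The squared distance to a unit vector $v$ is $P=\|z\|^2+1-2u$, where $u(z)=(v,z)$. The identity $\|\nabla P\|^2=4P$ uses only two properties of $u$, namely $\|\nabla u\|=1$ and $(\nabla u,z)=u$. We now construct functions that nearly have these properties and are very small at the points a method inspects.

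Let $\gamma>0$ be sufficiently small and $0<s\le e^{-1/\gamma}/k$. All constants in this section are absolute. We call $u\in C^\infty(R^k)$ an *almost linear form with axis* $v$, $\|v\|=1$, if for all $z$

$$\big|\,\|\nabla u(z)\|-1\big|\le\gamma,\qquad \|\nabla^2u(z)\|\le s^{-C}, \tag{B1}$$

$$|(\nabla u(z),z)-u(z)|\le s+\gamma\|z\|, \tag{B2}$$

$$|u(z)-(v,z)|\le\gamma(1+\|z\|),\qquad u(z)=(v,z)\ \text{ if }\|z-v\|\le1/4. \tag{B3}$$

We use the following tools.

- *Averaging with radius* $\lambda$ means convolution with a product of $k$ copies of a fixed smooth even density, rescaled to $[-\lambda/k,\lambda/k]$. It changes a $1$-Lipschitz function by at most $\lambda$. The result is $1$-Lipschitz and has Hessian norm $O(k^2/\lambda)$.
- We fix a smooth $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We also fix a smooth $\vartheta:R\to[0,\pi/2]$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$.
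- Hoeffding's inequality [5] states that $\Pr(|\sum X_i|>t)\le2\exp(-t^2/(2\sum b_i^2))$ for independent variables with mean zero and $|X_i|\le b_i$.

**Lemma 3.** *If $\ln(T+1)\le c\gamma^2k$, then for any $z_1,\dots,z_T\in R^k$ there is an almost linear form with $|u(z_i)|<s$ for all $i$.*

**Proof.** Add the point $z_0=0$. By Hoeffding's inequality and the union bound, some $v\in\{\pm k^{-1/2}\}^k$ satisfies $|(v,z_i-z_l)|\le\frac\gamma6\|z_i-z_l\|$ for all $i,l$. Then $\|z_i-v\|^2\ge(1-\gamma/6)(1+\|z_i\|^2)$. So the distance from $z_i$ to the ball $\|z-v\|\le1/2$ exceeds $\|z_i\|/3$.

The function equal to $(v,z_i)$ at each $z_i$ and to $0$ on this ball is therefore $\gamma/2$-Lipschitz. Extend it to $R^k$ with the same constant, and let $\psi$ be its average with radius $s$. Then $\|\nabla\psi\|\le\gamma/2$ and $|\psi(z)|\le\gamma(\|z\|+s)/2$, and $u=(v,z)-\psi$ has all the required properties. □

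Against randomized methods we need $u$ to be small at most points. By Lemma 2, we can hope to turn the gradient by about $\sqrt\gamma$ at each scale. A direct construction then distorts the norm of the gradient by $\sqrt\gamma$, which is too much. The next lemma reduces this distortion to its square.

Put $\beta=c_1\sqrt\gamma$ and $\delta=e^{-1/\beta}$, where $c_1$ is a small constant. For small $\gamma$ we have $s\le\delta\le\beta^4$. The constants in $O(\cdot)$ below do not depend on $c_1$.

**Lemma 4.** *Let $\|v\|=1$, and let $G\in C^\infty(R^k)$ satisfy*

$$\|\nabla G\|=1+O(\beta),\qquad \|\nabla^2G\|\le s^{-C},\qquad (\nabla G(z),z)=G(z)+O(\beta s), \tag{5}$$

$$G(z)=(v,z)+O(\beta^4(1+\|z\|)), \tag{6}$$

$$G(y+w)+G(y-w)-2G(y)=O(\beta\|w\|) \tag{7}$$

*for all $z,y,w$. If $c_1$ is small enough, there is an almost linear form $u$ such that $|u(z)|<s$ whenever $|G(z)|\le s/4$.*

**Proof.** Let $Z=\{G=0\}$, $\nu=\nabla G/\|\nabla G\|$ and $d(z)=\operatorname{sign}G(z)\cdot\operatorname{dist}(z,Z)$. The function $d$ is $1$-Lipschitz. Following a gradient line of $G$ shows that $|d|\le2|G|$. For almost every $z$, with $p$ a nearest point of $Z$, we have $z=p+d(z)\nu(p)$ and $\nabla d(z)=\nu(p)$. Hence

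$$(\nabla d(z),z)-d(z)=(\nu(p),p)=O(\beta s). \tag{8}$$

Put $\lambda=s^{C+1}$, with $C\ge1$ taken from (5). We claim that at such points

$$\|\nabla d(z)-\nabla d(z')\|=O(\beta)\qquad\text{if }\|z-z'\|\le2\lambda. \tag{9}$$

Let $p,p'$ be the nearest points, $a=\|p-p'\|$ and $D=|d(z)|+4\lambda$. Both $p$ and $p'$ lie within $D$ of $z$, so their midpoint lies within $D-a^2/(8D)$ of $z$. By (7), the midpoint is at distance $O(\beta a)$ from $Z$. Thus $D-4\lambda\le D-a^2/(8D)+O(\beta a)$, which gives

$$a=O(\beta D+\sqrt{\lambda D}).$$

If $|d(z)|\ge\lambda/\beta^2$, then $d(z)$ and $d(z')$ have the same sign, and the vectors $z-p$ and $z'-p'$ differ by $O(\beta|d(z)|)$. This gives (9). Otherwise $a=O(\lambda/\beta)$, and $\|\nu(p)-\nu(p')\|=O(s^{-C}a)=O(s/\beta)=O(\beta)$. The claim is proved.

Let $\bar d$ be the average of $d$ with radius $\lambda$. Its gradient is a mean of unit vectors whose pairwise inner products are $1-O(\beta^2)$, by (9). Together with (8), this yields

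$$\|\nabla\bar d\|=1+O(\beta^2),\qquad (\nabla\bar d,z)-\bar d=O(\beta s).$$

It remains to arrange (B3). Write $\Delta=\beta^4(1+\|z\|)$. Applying (6) at the projection of $z$ on $v^\perp$ gives $|d(z)|\le|(v,z)|+O(\Delta)$. Applying it at $p$ gives $(v,p)=O(\Delta)$, and hence the reverse inequality. The signs of $d(z)$ and $(v,z)$ agree unless $(v,z)=O(\Delta)$. So $d(z)=(v,z)+O(\Delta)$.

For $\|z-v\|\le3/4$ we obtain $d(z)\ge1/5$ and

$$d(z)(\nu(p),v)=(z-p,v)=d(z)+O(\beta^4),$$

so that $\nabla d=v+O(\beta^2)$ there. Now put

$$u=\bar d+\chi(4\|z-v\|)\big((v,z)-\bar d\big).$$

The added term and its gradient are $O(\beta^2)$. They vanish outside the ball $\|z-v\|\le1/2$, on which $1/2\le\|z\|\le3/2$. Hence (B1)–(B3) hold for small $c_1$. If $|G(z)|\le s/4$, then $z$ is outside this ball by (6), and $|u(z)|\le s/2+\lambda<s$. □

**Lemma 5.** *There is a random almost linear form $u$, with finitely many possible realizations, such that for each fixed $z$ with $\|z\|\le2/\gamma$*

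$$\Pr(|u(z)|\ge s)\le C\ln(1/s)\exp\!\big(-ke^{-C/\sqrt\gamma}\big). \tag{10}$$

**Proof.** *Waves.* Let $Q$ be the least integer with $\delta^Q\le s^2$. Then $\delta^{Q+2}\ge s^5$. Choose $v\in\{\pm k^{-1/2}\}^k$ and phases $\phi_{qi}\in\{0,\pi/2,\pi,3\pi/2\}$ uniformly and independently. Put $W_0(\omega)=(v,\omega)$ and

$$W_q(\omega)=\frac{\sqrt2\,\delta^q}{k}\sum_{i=1}^k\sin\big(\sqrt k\,\delta^{-q}\omega_i+\phi_{qi}\big),\qquad 1\le q\le Q.$$

Then $\|\nabla W_q\|\le\sqrt2$ and $\|\nabla^2W_q\|\le\sqrt2\,\delta^{-q}$. Let $E$ be the set of points $\omega$ of the closed unit ball at which

$$|\delta^{-q}W_q|\le\delta^3,\quad \big|\|\nabla W_q\|^2-1\big|\le\delta,\quad |(\nabla W_q,\omega)|\le\delta,\quad |(\nabla W_q,\nabla W_{q+1})|\le\delta \tag{11}$$

for $0\le q\le Q$, the last condition being imposed for $q<Q$.

For fixed $\omega$, each expression in (11) is a sum of $k$ independent terms with mean zero. The squares of the bounds on these terms add up to $O(1/k)$. Therefore

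$$\Pr(\omega\notin E)\le8(Q+1)\exp(-c\delta^6k). \tag{12}$$

If $E$ is empty, take $u=W_0$. From now on suppose it is not.

*Passage from coarse to fine waves.* Put $g(\omega,t)=W_0(\omega)$ for $t\ge\delta^2$. For $\delta^{q+3}\le t\le\delta^{q+2}$, $0\le q<Q$, put

$$g(\omega,t)=W_q(\omega)\sin\theta+W_{q+1}(\omega)\cos\theta,\qquad \theta=\vartheta\big(\beta\ln(t/\delta^{q+3})\big).$$

The pieces join smoothly. Let $\rho(\omega)$ be $\delta^{Q+2}$ plus the average of $\operatorname{dist}(\omega,E)$ with radius $\delta^{Q+2}$. Then $\rho$ is $1$-Lipschitz, $\rho\ge\operatorname{dist}(\cdot,E)$, and $\rho\le2\delta^{Q+2}$ on $E$.

Suppose $\|\omega\|\le1$ and $t\ge\rho(\omega)$. Some point of $E$ lies within $t$ of $\omega$. Between that point and $\omega$, the waves occurring in $g(\cdot,t)$ change by $O(t)$ and their gradients by $O(\delta)$. So (11) gives

$$g=O(t),\qquad \partial_tg=O(\beta),\qquad \|\nabla_\omega g\|=1+O(\delta),$$

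$$g-(\nabla_\omega g,\omega)=O(\delta),\qquad \|\nabla_\omega^2g\|=O(\delta/t). \tag{13}$$

Put $\tilde g(\omega)=g(\omega,\rho(\omega))$ and $A(\omega)=\tilde g-(\nabla\tilde g,\omega)$. In the unit ball, (13) implies

$$\|\nabla\tilde g\|=1+O(\beta),\qquad A=O(\beta),\qquad \tilde g=W_0+O(\delta^2).$$

For the last relation, note that both $\tilde g$ and $W_0$ are $O(\delta^2)$ where $\rho<\delta^2$.

Next fix $\omega_0$ in the unit ball and $\lambda>0$, and take $t=\rho(\omega_0)+\lambda$. If $\|\omega\|\le1$ and $\|\omega-\omega_0\|\le\lambda$, then $0\le t-\rho(\omega)\le2\lambda$. By (13) and Taylor's formula at $\omega_0$,

$$\tilde g(\omega)=g(\omega,t)+O(\beta\lambda)=A_0+(B_0,\omega)+O(\beta\lambda), \tag{14}$$

where $A_0=O(\delta)$ and $B_0$ do not depend on $\omega$.

*Homogenization.* Put $\langle z\rangle=\sqrt{\|z\|^2+s^2}$, $\omega(z)=z/\langle z\rangle$ and $G(z)=\langle z\rangle\,\tilde g(\omega(z))$. Differentiation gives

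$$\nabla G=\nabla\tilde g+A\omega,\qquad (\nabla G,z)-G=-As^2/\langle z\rangle .$$

Also $\|\nabla^2G\|\le s^{-C}$, since $\rho\ge s^5$, $\langle z\rangle\ge s$ and $k\le1/s$. Thus (5) holds, and (6) follows from $\tilde g=W_0+O(\delta^2)$.

To check (7), let $z\in\{y,y\pm w\}$ and $\lambda=2\min(1,\|w\|/\langle y\rangle)$. Then $\|\omega(z)-\omega(y)\|\le\lambda$ and $\lambda\langle z\rangle\le4\|w\|$. By (14) with $\omega_0=\omega(y)$,

$$G(z)=A_0\langle z\rangle+(B_0,z)+O(\beta\|w\|)=A_0\langle y\rangle+(B_0,z)+O(\beta\|w\|),$$

which proves (7).

Take $u$ from Lemma 4. If $\|z\|\le2/\gamma$ and $\omega(z)\in E$, then $|G(z)|=O(s^2/\gamma)\le s/4$, so $|u(z)|<s$. Now (10) follows from (12). □

## 4. Construction of the Hard Functions and Basic Results.

A query where $u$ is small still reveals $\nabla u$, and a method can follow this gradient. We therefore hide each form behind a preceding one. The following chain may be very long, but it needs only $j+1$ orthogonal subspaces.

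Fix integers $1\le j\le h$ and put

$$T=\sum_{i=0}^j\binom hi,\qquad \ell=\frac{j^2}{\gamma},\qquad s=\frac1n\,e^{-(h+1)\ell}. \tag{15}$$

**Lemma 6.** *There are a coloring of $\{1,\dots,T\}$ with $j+1$ colors and a smooth map $a:R^T\to R^T$ such that $H(t)=\sum a_i(t)t_i$ has the following properties.*

1. *$\sum a_i^2=1$, the indices with $a_i(t)\ne0$ have different colors, and $\|\nabla H-a\|_1=O(\gamma)$.*
2. *$H(t)=t_T+O(\gamma)$, and $H(t)=t_T$ if $|t_T|\ge1/2$.*
3. *If $|t_l|<s$ for all $l\ge i$, then $H(t)=H(t_1,\dots,t_i,0,\dots,0)$.*
4. *The second partial derivatives of $H$ are bounded by $s^{-C}$.*

**Proof.** Let $b_1<\dots<b_T$ be the integers in $[0,2^h)$ with at most $j$ ones in binary notation. Number the digits $1,\dots,h$, starting from the lowest. Let $h_i$ be the highest digit in which $b_i$ and $b_{i+1}$ differ. It is $0$ in $b_i$ and $1$ in $b_{i+1}$.

Write $q\prec i$ if $q<i$ and $h_l\le h_q$ for all $q<l<i$. In that case induction on $l$ shows that digit $h_q$ equals $1$ in $b_{q+1},\dots,b_i$, and that $h_l<h_q$ for $q<l<i$. Different indices $q\prec i$ thus mark different ones of $b_i$, so there are at most $j$ of them. Coloring the indices in increasing order, we can give $q$ and $i$ different colors whenever $q\prec i$.

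Let $\xi_1,\dots,\xi_T$ be independent, with a fixed smooth even density supported in $[-1,1]$. Put

$$\mu_i(t)={\bf E}\max\{2s,\ |t_i+s\xi_i|,\dots,|t_T+s\xi_T|\}.$$

These functions are smooth and nonincreasing in $i$. They satisfy $\mu_i\ge\max(2s,|t_l|)$ for $l\ge i$ and $\|\nabla\mu_i\|_1\le1$, and their second partial derivatives are $O(1/s)$. With $R_q=2se^{q\ell}$, define

$$\theta_i=\vartheta\Big(\frac1\ell\ln\frac{\mu_i}{R_{h_i-1}}\Big)\quad(i<T),\qquad \theta_T=0,\qquad a_i=\cos\theta_i\prod_{l<i}\sin\theta_l .$$

Then $a_i\ge0$ and $\sum a_i^2=1$. Call $i$ *active* if $a_i\ne0$.

If $q<i$ are both active and $q<l<i$, then $\cos\theta_q\ne0$ and $\sin\theta_l\ne0$. Hence

$$R_{h_l-1}<\mu_l\le\mu_q<R_{h_q}.$$

It follows that $q\prec i$, so active indices have different colors.

Regarding $H$ as a function of $t$ and $\theta$, we have $\nabla H-a=\sum_q(\partial H/\partial\theta_q)\nabla\theta_q$. A term can be nonzero only if $0<\theta_q<\pi/2$ and $q$ is active. Then $\partial H/\partial\theta_q$ is a combination of the $t_i$ with active $i\ge q$, with coefficients of modulus at most $1$. So its modulus is at most $(j+1)\mu_q$. Since $\|\nabla\theta_q\|_1=O(1/(\ell\mu_q))$, we get $\|\nabla H-a\|_1=O(j^2/\ell)=O(\gamma)$. This proves property 1.

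If $i<T$ is active, then $|t_i|$ and $|t_T|$ are less than $R_h$, and $R_h\le2\gamma/j^2$. So either $T$ is the only active index and $H=t_T$, or $|H-t_T|\le(j+2)R_h$. This proves property 2.

On the set described in property 3 we have $\theta_i=0$, and no $\mu_q$ depends on $t_i,\dots,t_T$. That property follows.

Finally, the first and second partial derivatives of $a_i$ are $O(T^2/s^2)$ and vanish where $|t_i|>R_h$. Since $T\le2^h\le1/s$, property 4 holds. □

Let $n\ge j+1$ and $k=\lfloor n/(j+1)\rfloor$. Assign to the colors disjoint blocks of $k$ coordinates of $R^n$. For each $i$, let $u_i$ be an almost linear form in the block of its color, regarded as a function on $R^n$. Let $v\in R^n$ be the axis of $u_T$. Put

$$U=H(u_1,\dots,u_T),\qquad P(z)=\|z\|^2+\chi(\gamma\|z\|)\,(1-2U(z)). \tag{16}$$

**Lemma 7.** *We have $P=\|z\|^2$ for $\|z\|\ge2/\gamma$ and $P=\|z-v\|^2$ for $\|z-v\|\le1/4$. For all $z$,*

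$$P=(1+O(\gamma))\|z-v\|^2,\qquad \|\nabla P\|=2(1+O(\gamma))\|z-v\|,\qquad \|\nabla^2P\|\le s^{-C}. \tag{17}$$

**Proof.** The first identity is immediate. For $\|z-v\|\le1/4$ we have $u_T=(v,z)\ge3/4$, so $U=(v,z)$, which gives the second.

By Lemma 6, $\nabla U=\sum a_i\nabla u_i+O(\gamma)$, and the nonzero terms of the sum lie in different blocks. Using (B1)–(B3), the Cauchy–Schwarz inequality and $(j+1)s=O(\gamma)$, we obtain

$$\|\nabla U\|=1+O(\gamma),\qquad |(\nabla U,z)-U|+|U-(v,z)|=O(\gamma(1+\|z\|)).$$

Let $\|z\|\le1/\gamma$ and $\|z-v\|\ge1/4$. Then both $P=\|z\|^2+1-2U$ and

$$\tfrac14\|\nabla P\|^2=\|z\|^2-2(\nabla U,z)+\|\nabla U\|^2$$

equal $\|z-v\|^2+O(\gamma(1+\|z\|))$. This is enough, because $1+\|z\|\le36\|z-v\|^2$ here.

For $\|z\|\ge1/\gamma$ we have $P=\|z\|^2+O(\|z\|)$, $\nabla P=2z+O(1)$ and $\|z-v\|=\|z\|+O(1)$, so the relative errors are again $O(\gamma)$. The bound on $\nabla^2P$ follows from (B1) and Lemma 6. □

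In the following statements, $(N,\Psi)$ denotes either of the pairs

$$\big(N^{\rm det},\ n\eta^2\big),\qquad \big(N^{\rm ran},\ ne^{-C_0/\sqrt\eta}\big),$$

where $C_0$ is a sufficiently large constant depending on $\alpha$. In both cases $\Psi\le n\eta^2$.

**Theorem 2.** *Let $1\le j\le h$ be integers and $T=\sum_{i=0}^j\binom hi$. If*

$$\Psi\ge Cj\ln(nT),\qquad \ln\frac1\varepsilon\ge C\Big(\frac{hj^2}{\eta}+\ln n\Big), \tag{18}$$

*then*

$$N\ge cT\,\frac{\ln(1/\varepsilon)}{\ln(1/\eta)}. \tag{19}$$

**Proof.** *The functions.* Take $\gamma=c_2\eta$, define $s$ by (15), and put $\sigma_i=s^{C_2}(\gamma/16)^{i-1}$. The constants $c_2$ and $C_2$ are chosen below. Let $S$ be the largest integer with $\sigma_{S+1}\ge\varepsilon$. By (18),

$$S\ge c\ln(1/\varepsilon)/\ln(1/\eta).$$

For each *stage* $i=1,\dots,S$ we shall choose a function $P_i$ of the form (16), with axis $v_i$. Put $y_1=0$, $y_{i+1}=y_i+\sigma_iv_i$ and $x_*=y_{S+1}$. Let $B_i$ be the closed ball with center $y_i$ and radius $2\sigma_i/\gamma$. These balls are nested, and $B_{i+1}$ has radius $\sigma_i/8$. Define

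$$V(x)=\begin{cases}\|x\|^2,& x\notin B_1,\\ \sigma_i^2P_i\big((x-y_i)/\sigma_i\big),& x\in B_i\setminus B_{i+1},\quad 1\le i\le S,\\ \|x-x_*\|^2,& x\in B_{S+1}.\end{cases}$$

By the identities of Lemma 7, $V$ is smooth. For $x\notin B_{i+1}$ we have $\|x_*-y_{i+1}\|\le2\sigma_{i+1}\le\gamma\|x-y_{i+1}\|$. Hence (17) gives, with $r=\|x-x_*\|$,

$$V=(1+O(\gamma))r^2,\qquad \|\nabla V\|=2(1+O(\gamma))r,\qquad \|\nabla^2V\|\le s^{-C}.$$

Let $\Phi(t)=t^{\alpha+1}/(\alpha+1)$ for $0\le t\le7$, continued beyond $7$ by its quadratic Taylor polynomial. Put

$$f=\sqrt{mM}\,\Phi(\sqrt V).$$

Its only minimizer is $x_*$, and $\|x_*\|\le2\sigma_1\le1$. For $r\le6$ we have $\|\nabla f\|=\sqrt{mM}(1+O(\gamma))r^\alpha$. So (A1) and (A2) hold if $c_2$ is small.

In $B_1$ we have $r\le s^{C_2-1}$ and $\|\nabla^2f\|=O(Mr^{\alpha-1}s^{-C})$. Since $\alpha>1$, this is at most $M$ if $C_2$ is large. Outside $B_1$ we have $\|\nabla^2f\|\le\alpha7^{\alpha-1}M$. Thus (2) holds, and $f$ is admissible for every choice of the forms.

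*The cost of one stage.* Fix a method and, if it is randomized, its random choices. We may suppose that it receives germs of $V$. We count its output as one more query, repeated indefinitely. If its answers fit no admissible function, we let it repeat its last query.

Let $N_i$ be the number of its first query in $B_i$, with $N_i=\infty$ if there is none. Both $N_i$ and this query are determined by the stages preceding $i$.

Suppose $N_i<\infty$, and let $u_1,\dots,u_T$ be the forms of stage $i$. In the coordinates $z=(x-y_i)/\sigma_i$, define points $z_1,\dots,z_T$ by a simulation. The point $z_1$ is query number $N_i$. The point $z_{l+1}$ is the query made after the following answer at $z_l$:

- if $\|z_l\|>2/\gamma$, the true answer, which depends only on the earlier stages;
- otherwise, the answer computed from (16) with $u_{l+1},\dots,u_T$ replaced by zero.

Given the earlier stages, $z_l$ depends only on $u_1,\dots,u_{l-1}$. Call the stage *successful* if $N_i=\infty$ or

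$$|u_q(z_l)|<s\qquad\text{whenever }l\le q\le T\text{ and }\|z_l\|\le2/\gamma. \tag{20}$$

Under (20), no $z_l$ corresponds to a point of $B_{i+1}$, where $u_T\ge3/4$. The strict inequalities (20) persist in a neighborhood of $z_l$. So by property 3 of Lemma 6, all the simulated answers are the true germs, and the $z_l$ are the actual queries. A successful stage therefore gives

$$N_{i+1}\ge N_i+T. \tag{21}$$

*The choice of the forms.* By (18), $k\ge n/(4j)$ and $1/\eta\le n$.

For a deterministic method, choose the stages in order. Within a stage, choose $u_1,u_2,\dots$ in order, obtaining $u_q$ from Lemma 3 applied to the projections of $z_1,\dots,z_q$ on its block. The hypothesis of that lemma follows from (18). Every stage is then successful.

For a randomized method, draw all the forms independently by Lemma 5. For $l\le q$, the form $u_q$ is independent of $z_l$. Also $\ln(1/s)\le C(nT)^4$, since $j\le h\le T$. By (10) and (18), a stage fails with probability at most

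$$CT^2(nT)^4e^{-\Psi/(4j)}\le1/8 .$$

By Markov's inequality, at least $S/2$ stages are successful with probability at least $3/4$. By averaging, the same holds for some fixed $f$, the probability now being over the method's random choices alone.

In either case (21) gives $N_{S+1}\ge1+TS/2$, with probability at least $3/4$. Every point satisfying (1) lies in $B_{S+1}$. Hence $N\ge TS/2$, which proves (19). □

**Corollary 1.** *If $\Psi\ge C\ln n$, then $N\ge e^{c\Psi}\ln(1/\varepsilon)$ for all $\varepsilon$ that are sufficiently small in terms of $n$, $\eta$ and $\alpha$. If $\Psi\ge C\ln^2n$, then $N\ge e^{c\sqrt\Psi}$ as soon as $\ln(1/\varepsilon)\ge Cn^{3/2}$.*

**Proof.** For the first assertion take $j=1$ and $T=h+1=\lfloor e^{c\Psi}\rfloor$. The divisor $\ln(1/\eta)\le\ln n$ in (19) is absorbed by decreasing $c$. For the second take $j=h=\lfloor c\sqrt\Psi\rfloor$. Then $T=2^h$ and $hj^2/\eta\le n^{3/2}$. □

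Together with Theorem 1, this proves (3).

Now let $\eta=\eta_n\in(0,\eta_0]$ vary with $n$. We call $N$ *polynomial* if, for some $A$, we have $N\le A(n\ln(1/\varepsilon))^A$ for all $n\ge2$ and $\varepsilon\le1/3$.

**Corollary 2.** *The number $N^{\rm det}$ is polynomial if and only if $\eta_n=O(\sqrt{\ln n/n})$. If $\eta_n\le c/\ln^2n$, then $N^{\rm ran}\le C\ln(1/\varepsilon)$. If $\eta_n\ge C/\ln^2n$ for infinitely many $n$, then $N^{\rm ran}$ is not polynomial.*

**Proof.** The positive assertions follow from (4). In both negative assertions, $\Psi/\ln n\to\infty$ along a subsequence. Fix $j$, take $h=n$, and let $\ln(1/\varepsilon)=Cj^2n^2$. Since $T\le(n+1)^j$, conditions (18) hold for large $n$ in the subsequence. Then (19) gives $N\ge c\binom nj$. For $j>3A$ this exceeds $A(n\ln(1/\varepsilon))^A$ when $n$ is large. □

**Remark 2.** For $\eta=c/\ln^2n$ and large $n$, a bounded number of gradient evaluations per correct digit suffices for a randomized method. Every deterministic method needs $\exp(cn/\ln^4n)$ queries per digit in the worst case, as $\varepsilon\to0$.

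**Remark 3.** The class grows with $M$. So for every fixed ratio $M/m>1$, even randomized methods have a cost per digit that is at least exponential in $n$ as $\varepsilon\to0$. The level set $\{f\le f(0)\}$ of each hard function lies in $B_1$. In view of Remark 1, these functions satisfy the hypotheses of Theorem 1 and Corollary 1 of [15].

## 5. Concluding Remarks.

Lower bounds under Polyak–Łojasiewicz conditions were obtained in [14] and, for singular problems, in [10]. They concern deterministic first-order methods in unrestricted dimension, and do not tie the upper bound on the gradient to the lower one. For $\alpha=1$, the pair (A1), (A2) appears in [4], where the rate of gradient descent is derived under an additional star-convexity assumption.

The closest results concern approximate stationarity of general Lipschitz functions. An exponential lower bound for approaching stationary points is proved in [9]. For Goldstein stationarity, deterministic and randomized methods were separated in [7], and the separation was shown to be exponential in [3,8]. Here an exponential separation is obtained for global minimization of $C^2$ functions with one stationary point, whose gradient norm near that point is prescribed to within a factor $1+o(1)$. We also find, up to constants, the value of $\eta$ at which randomization ceases to give polynomial cost. A threshold of order about $n^{-1/2}$ occurs in [13] for function values of approximately convex functions, but the perturbations there need not satisfy (A1) or (A2).

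Several ideas are borrowed. Resisting oracles, directions almost orthogonal to the queries, and chains revealing one variable at a time come from [12,2]; see also [7,9]. No novelty is claimed for Lemma 3. The set $\mathcal U$ is a standard polytope approximating a ball; compare [1]. Slow rotation across scales under small distortion goes back to John [6], and the midpoint property in Lemma 4 is related to Michael's paraconvexity [11]. The new ingredients are the random forms of Lemmas 4 and 5, and the chain of Lemma 6, which keep the gradient norm almost constant.

We have not determined the best constants in (3). The lower bounds in (3) are proved only for very small $\varepsilon$; with polynomially many digits, Corollary 1 gives the weaker bound $e^{c\sqrt\Psi}$. Finally, we do not impose the further condition (A3) of [15], $(\nabla f(x),x-x_*)\ge\mu\|\nabla f(x)\|^2$, and our lower bounds make no claim about that subclass.
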